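# Dictionary Selection with an Unknown Sparsity Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structured sparsity shortens the description of a sparse support, but the structure is normally specified by hand. We show that graph-based structure can be learned, together with the dictionary, from arbitrary training signals. The benchmark selects $n$ atoms from a candidate set, places them in any rooted graph of bounded degree, and represents each signal by $k$ atoms on a rooted subtree with $b$ edges. Suppose that the candidates have a bounded restricted condition number at a sufficiently large multiple of $k$. For every fixed $\varepsilon>0$, our randomized polynomial-time algorithm attains $1+\varepsilon$ times the optimal reconstruction error with $O(n)$ atoms, sparsity $O(k)$, and subtrees with $O(b)$ edges. It builds its own graph, which has degree three and may contain vertices that carry no atom. An additive guarantee holds for any union of a bounded number of orthonormal bases, however coherent. The benchmark covers bounded-degree tree, block, cluster and Markov random field models, under every placement of the atoms. The proof rests on an equivalence, up to constant factors, between bounded-degree graphs and a convex family of spanning tree determinants.**

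## I. Introduction

A signal that uses $k$ of the $n$ atoms of a dictionary is specified by a support and $k$ coefficients. Naming the support takes about $k\log(n/k)$ bits, and the same quantity governs the number of measurements in compressive sensing. When supports follow a pattern, both costs can fall to $O(k)$. Such patterns come from two sources: model design and model learning.

In *model design*, an expert decides which atoms tend to occur together. Examples are wavelet trees and blocks [2], clusters in a graph [3], [4], and Markov random fields [5]. The resulting theory is precise, but it assumes that the structure is known and that every atom already has its place in it.

In *model learning*, the structure is fitted to data. Existing methods estimate blocks [6], Boltzmann machines [7] or group weights [8], without worst-case approximation guarantees. Provable algorithms for graphical models, such as [9], require samples from the model itself and bounded interactions.

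Cevher and Krause [1] introduced *dictionary selection*, in which the atoms are chosen from a finite candidate set, and proved guarantees that hold for arbitrary signals. They left two problems open. First, their bounds concern the variance explained, and they asked for bounds on the reconstruction error. Second, they observed that a structured model requires choosing the *arrangement* of the atoms as well as the atoms, and they treated only special cases where no arrangement is needed. Later work improved the approximation ratios [10] and allowed more general constraints [11]. There too the objective is the variance explained, and the constraints are supplied with the input.

We address both problems for all models defined by bounded-degree graphs. For well-conditioned candidates, we come within a factor $1+\varepsilon$ of the error of the best dictionary in its best graph, while exceeding each budget by a constant factor. In particular, if some unknown bounded-degree arrangement describes the supports in $O(k)$ bits, so does ours. To our knowledge, no such guarantee was known, even for noiseless signals in an orthonormal basis.

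The closest results come from network design. Figiel, Korhonen, Olver and Schmid [12] give a constant-factor approximation for building a bounded-degree graph, with auxiliary vertices, in which given *pairs* are close on average. Onus and Richa [13] make given sets exactly connected, with a logarithmic loss in degree. In our problem the sets are large, may have gaps, and must themselves be chosen.

Our contributions are as follows.

1) We show that bounded-degree graph models are equivalent, up to constant factors, to models whose description length is convex in the parameters (Theorem 1).
2) We give a polynomial-time bicriteria algorithm for joint selection and arrangement. Its error bound is multiplicative for well-conditioned candidates and additive for unions of orthonormal bases (Theorem 2 and Corollary 1).
3) We show that the benchmark includes positive Markov random fields of bounded degree. We also show that a polynomial-size graph of degree three, fixed before seeing the data, can lose the entire logarithmic factor (Propositions 1 and 2).
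4) We extend the guarantees to average budgets and to unseen signals (Theorems 3 and 4).

Section II states the problem. Section III relates graphs to determinants, and Section IV gives the algorithm and its analysis. Sections V and VI treat particular models and average sparsity. Section VII treats unseen signals and compressive sensing, and Section VIII concludes.

## II. The dictionary arrangement problem

We are given signals $y_1,\dots,y_m\in\mathbb R^d$ and unit-norm candidate atoms $\Phi=[\phi_1,\dots,\phi_N]$, indexed by $\mathcal V=\{1,\dots,N\}$. As in [1], the error of signal $s$ on a support $\mathcal A\subseteq\mathcal V$ is
$$L_s(\mathcal A)=\min_x\|y_s-\Phi_{\mathcal A}x\|^2 .$$
We write $\lambda_K$ and $\Lambda_K$ for the smallest and largest eigenvalues of $\Phi_{\mathcal A}^T\Phi_{\mathcal A}$ over all $\mathcal A$ with $1\le|\mathcal A|\le K$. Note that $\Lambda_K\ge1$. Running times count operations on real numbers, including logarithms.

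**Arrangements:** An *arrangement* of a dictionary $\mathcal D\subseteq\mathcal V$ is a finite connected graph $G$. Its vertices are a root $0$, the elements of $\mathcal D$, and any number of *blank* vertices. By its degree we mean its maximum degree. The *cost* $c_G(\mathcal A)$ of $\mathcal A\subseteq\mathcal D$ is the least number of edges in a subtree of $G$ that contains $\mathcal A\cup\{0\}$.

There are at most $4^j$ ordered rooted trees with $j$ edges. A graph of degree $\Delta$ therefore has at most $(4\Delta)^j$ subtrees with $j$ edges through any given vertex. Hence a support of cost $b$ can be described in $O(b\log\Delta)$ bits.

**Objective:** Fix integers $n\ge1$, $1\le k\le b$ and $\Delta\ge3$. A *feasible solution* consists of a dictionary $\mathcal D$, an arrangement $G$ of degree at most $\Delta$, and supports $\mathcal A_s\subseteq\mathcal D$, such that
$$|\mathcal D|\le n,\qquad|\mathcal A_s|\le k,\qquad c_G(\mathcal A_s)\le b\quad\text{for all }s.\tag{1}$$
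Let $\mathrm{OPT}$ be the minimum of $\frac1m\sum_sL_s(\mathcal A_s)$ over feasible solutions. When $b\ge2n$, a binary tree satisfies the last constraint automatically. The problem is then ordinary dictionary selection with the reconstruction error as its objective.

**Challenges:** (**C1**) The optimization ranges over all bounded-degree graphs. Even a known support does not reveal which of its pairs should be close, so there are no pairwise demands to which [12] could be applied. (**C2**) The supports depend on the graph. The best unstructured support of a signal may contain a few stray atoms, and each of them can add $\log n$ to the cost.

## III. Convexity in structured sparsity

We first replace graphs by edge weights, which addresses **C1**. We then split the cost of a support among its atoms, which is the tool for **C2**.

**A determinantal description length:** Let $w$ assign nonnegative weights to the unordered pairs of $\mathcal D\cup\{0\}$. Call $w$ *admissible* if $\sum_{v\ne u}w_{uv}\le1$ for every $u$. Define
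$$\tau_w(\mathcal A)=\sum_T\prod_{e\in T}w_e,\qquad h_w(\mathcal A)=-\ln\tau_w(\mathcal A),$$
where $T$ ranges over the spanning trees of the complete graph on $\mathcal A\cup\{0\}$, and $\tau_w(\emptyset)=1$. By the matrix-tree theorem, $\tau_w(\mathcal A)$ is the determinant of a reduced Laplacian, so $h_w(\mathcal A)$ is convex in $w$. This convexity is familiar in graph design [14].

For admissible $w$ we have
$$\tau_w(\mathcal A)\le1,\qquad\sum_{|\mathcal A|=j}\tau_w(\mathcal A)\le4^j.\tag{2}$$
For the first bound, sum over all ways of giving each atom a parent. For the second, fix one of the at most $4^j$ ordered tree shapes and label its root $0$. Then sum over the other labels one leaf at a time. Each of these sums is at most one.

The next theorem shows that weights and graphs describe the same models, up to constants.

*Theorem 1:*

(a) Let $G$ be an arrangement of $\mathcal D$ of degree at most $\Delta$. The weights $w^*_{uv}=(2\Delta)^{-\operatorname{dist}_G(u,v)}$ are admissible. For every $\mathcal A\subseteq\mathcal D$, some spanning tree $T$ on $\mathcal A\cup\{0\}$ satisfies
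$$h_{w^*}(\mathcal A)\le\sum_{e\in T}\ln(1/w_e^*)\le2c_G(\mathcal A)\ln(2\Delta).\tag{3}$$

(b) Let $w$ be positive and admissible, and let $\nu=|\mathcal D|\ge1$. In randomized polynomial time one can build an arrangement $G$ of degree at most three, with at most $2\nu(\nu+1)$ vertices, such that with probability at least $0.9$,
$$c_G(\mathcal A)\le300\big(|\mathcal A|+h_w(\mathcal A)\big)\quad\text{for all }\mathcal A\subseteq\mathcal D.\tag{4}$$

Part (b) must cope with the fact that $\tau_w(\mathcal A)$ may be spread over very many trees, each of tiny weight. Linking every atom to its heaviest partners is therefore not enough. As in [12], we give each vertex a code tree and join the code trees by cross edges. We order each code tree at random, and analyze the order by an exponential race of the kind used in [16], [17].

We need one fact about the *heap*, the tree on $\{1,\dots,\nu\}$ in which each $i\ge2$ is joined to $\lfloor i/2\rfloor$.

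*Lemma 1:* Suppose that heap nodes $i_1,i_2,\dots$ satisfy $i_l\le Z/f_l$, where $Z>0$ and $0<f_l\le1$. Then the union of their paths to node $1$ has at most $Z+\sum_l\big(1+\log_2(1/f_l)\big)$ edges.

*Proof:* Charge each edge to its endpoint of larger index. At most $Z$ nodes have index at most $Z$. The index at least halves at each step of a path, so path $l$ has at most $1+\log_2(1/f_l)$ nodes of index above $Z$. ∎

*Proof of Theorem 1:* (a) At most $\Delta^i$ vertices lie at distance $i$ from $u$. Hence $\sum_vw^*_{uv}\le\sum_{i\ge1}2^{-i}=1$. Walk around an optimal subtree for $\mathcal A$, traversing each edge twice. Let $T$ be the path through $\mathcal A\cup\{0\}$ in order of first visit. The distances in $G$ between consecutive vertices of $T$ sum to at most $2c_G(\mathcal A)$, which gives (3).

(b) *Construction.* For each ordered pair $(v,u)$ of distinct elements of $\mathcal D\cup\{0\}$, draw an independent exponential variable $\xi_{vu}$ of rate $w_{uv}$. Put
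$$f_{uv}=\big(1+\min\{\xi_{uv},\xi_{vu}\}\big)^{-2},\qquad Z_u=\sum_{v\ne u}f_{uv}.$$
Each $u$ ranks the other $\nu$ elements by decreasing $f_{uv}$. The rank of $v$ then satisfies $\operatorname{rk}_u(v)\le Z_u/f_{uv}$.

Give each $u$ its own heap, and identify $u$ with node $1$ of that heap. For each pair $\{u,v\}$, add a cross edge from node $\operatorname{rk}_u(v)$ of the heap of $u$ to node $\operatorname{rk}_v(u)$ of the heap of $v$. All degrees are at most four, and the root and the atoms have degree at most three. Split each vertex of degree four into two adjacent vertices of degree three, by a fixed rule. This at most doubles the number of vertices and every cost. The result is $G$.

*Cost of one support.* Fix $\mathcal A=\{v_1,\dots,v_j\}$ with $j\ge1$, and write $h=h_w(\mathcal A)$. Consider a spanning tree on $\mathcal A\cup\{0\}$, rooted at $0$, in which $v_i$ has parent $u_i$. Put
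$$X=\sum_i\ln(1+\xi_{v_iu_i}),\qquad Z=\sum_{u\in\mathcal A\cup\{0\}}Z_u .$$
Connect each $v_i$ to $u_i$ by their cross edge and two heap paths. By Lemma 1, applied in each heap, this uses at most $Z+3j+4X/\ln2$ edges before splitting. Hence
$$c_G(\mathcal A)\le2Z+6j+12X.\tag{5}$$

*Choice of parents.* We choose $u_1,\dots,u_j$ in order. Let $\tau(u_1,\dots,u_i)$ be the total weight of the spanning trees that agree with the first $i$ choices. For $i=0$ this is $\tau_w(\mathcal A)$. At step $i$, define
$$q_u=\frac{\tau(u_1,\dots,u_{i-1},u)}{\tau(u_1,\dots,u_{i-1})},\qquad E_i=\min_{u:\,q_u>0}\frac{w_{v_iu}\,\xi_{v_iu}}{q_u},$$
and let $u_i$ attain the minimum.

The $q_u$ sum to one and depend only on the variables $\xi_{v_l u}$ with $l<i$. Given those variables, the terms in the minimum are independent exponentials of rates $q_u$. Thus $E_1,\dots,E_j$ are independent exponentials of rate one.

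The chosen ratios $q_{u_i}$ telescope, and their product is $\prod_iw_{v_iu_i}/\tau_w(\mathcal A)$. The weights cancel, and we obtain the identity
$$\prod_i\xi_{v_iu_i}=\frac{\prod_iE_i}{\tau_w(\mathcal A)}.$$
Since $\ln(1+\xi)=\ln\xi+\ln(1+1/\xi)$, it follows that $X\le h+X_1+X_2$, where
$$X_1=\sum_i\ln E_i,\qquad X_2=\sum_i\ln\Big(1+\frac1{\min_u\xi_{v_iu}}\Big).$$

*Moments.* We claim that
$$\mathbb Ee^{X_1}=1,\qquad\mathbb Ee^{X_2/2}\le e^{2j},\qquad\mathbb Ee^{Z/2}\le e^{7j}.\tag{6}$$
The first statement follows from the independence of the $E_i$.

For the second, the variables $\min_u\xi_{v_iu}$ are independent exponentials of rate at most one. Such a variable $\xi$ satisfies $\mathbb E(1+1/\xi)^{1/2}\le1+\mathbb E\xi^{-1/2}\le1+\sqrt\pi<e^2$.

For the third, $Z/2$ is at most the sum of $f_e$ over the pairs $e$ that meet $\mathcal A\cup\{0\}$. These pairs have total weight at most $j+1\le2j$. The $f_e$ are independent and lie in $[0,1]$, and $\mathbb Ef_e\le2w_e\int_0^\infty(1+t)^{-2}dt=2w_e$. The inequality $\exp(f)\le1+\frac74f$ on $[0,1]$ now gives the bound.

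*All supports at once.* Let $t=h+5j$. By (6) and Markov's inequality,
$$X_1\le t,\qquad X_2\le2t+4j,\qquad Z\le2t+14j$$
all hold except with probability $3e^{-t}=3e^{-5j}\tau_w(\mathcal A)$. By (2), these failure probabilities sum over all nonempty $\mathcal A$ to at most $3\sum_{j\ge1}(4e^{-5})^j<0.1$.

When no failure occurs, $X\le4h+19j$ and $Z\le2h+24j$. Then (5) gives $c_G(\mathcal A)\le52h+282j$, which implies (4) because $h\ge0$. ∎

**Sharing the cost among atoms:** Fix positive weights $w$, a nonempty set $\mathcal S$ of atoms, and $\theta\in(0,1]$. For a pair $e=\{u,v\}$ of $\mathcal S\cup\{0\}$, let $\chi_e\in\mathbb R^{\mathcal S}$ be the difference of the coordinate vectors of $u$ and $v$, where the root has the zero vector. Define
$$Q=\sum_ew_e\chi_e\chi_e^T,\qquad R_e=\chi_e^TQ^{-1}\chi_e,\qquad\ell_e=\max\{0,\ln(\theta R_e)\}.$$
Thus $R_e$ is an effective resistance. Take a minimum spanning tree of $\mathcal S\cup\{0\}$ for the lengths $\ell_e$. Let $\alpha_v\ge0$ be the length of the first edge on its path from $v$ to the root. This is Bird's cost allocation [15], applied to logarithmic resistances.

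*Lemma 2:* With sums over $e$ ranging over the pairs of $\mathcal S\cup\{0\}$, the following hold.

(i) $\sum_eR_ew_e=|\mathcal S|$, and $R_e\le1/w_e$.

(ii) $\sum_{v\in\mathcal S}\alpha_v\ge h_w(\mathcal S)-|\mathcal S|\ln(1/\theta)$.

(iii) Let $G^*$ be any arrangement of degree at most $\Delta$, and let $\mathcal A$ be any set of its atoms. Let $w^*$ be its weights from Theorem 1(a), extended by zero. Then
$$\sum_{v\in\mathcal S\cap\mathcal A}\alpha_v-\theta\sum_eR_ew_e^*\le2c_{G^*}(\mathcal A)\ln(2\Delta).$$

*Proof:* Part (i) follows from $\operatorname{tr}(Q^{-1}Q)=|\mathcal S|$ and $w_e\chi_e\chi_e^T\preceq Q$.

For (ii), let $B$ have as columns the vectors $\chi_e$ of the minimum spanning tree $T_0$. Then $\det B=\pm1$ and $\det Q=\tau_w(\mathcal S)$. Hadamard's inequality gives
$$1/\tau_w(\mathcal S)=\det(B^TQ^{-1}B)\le\prod_{e\in T_0}R_e .$$
Take logarithms and use $\ln R_e\le\ell_e+\ln(1/\theta)$.

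For (iii), let $T$ be the tree that Theorem 1(a) provides for $\mathcal S\cap\mathcal A$. Adding to $T$ the parent edges in $T_0$ of the atoms of $\mathcal S\setminus\mathcal A$ gives a spanning tree of $\mathcal S\cup\{0\}$. By the minimality of $T_0$,
$$\sum_{v\in\mathcal S\cap\mathcal A}\alpha_v\le\sum_{e\in T}\ell_e .$$
For $e\in T$ we have $0<w_e^*\le1$, so $\ln x\le x$ gives $\ell_e\le\ln(1/w_e^*)+\theta R_ew_e^*$. Now apply (3) and $c_{G^*}(\mathcal S\cap\mathcal A)\le c_{G^*}(\mathcal A)$. ∎

The left side of (iii) is *linear* in the indicator vector of $\mathcal A$ and in $w^*$. Its coefficients can be computed without knowing either of them.

## IV. Selecting and arranging the dictionary

Our algorithm, SDA (sparsifying dictionary arrangement), maintains a point $p=(z,w)$ with all coordinates in $[0,1]$. The score $z_{s,v}$ indicates whether signal $s$ should use atom $v$, and $w$ weights the pairs of $\mathcal V\cup\{0\}$. Each round thresholds the scores. If the resulting supports violate a budget, the round corrects the violation. Otherwise it promotes the atoms that correlate with the residuals. The update is the relaxation method for linear inequalities [18], with inequalities generated from failed roundings as in [19].

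For a parameter $\theta\in(0,1]$, set
$$H=\frac{2b\ln(2\Delta)+2k\ln(e/\theta)+1}{\theta},\qquad\eta=\frac{\theta}{2N^4}.$$

**Algorithm SDA.** Start at $p=0$ and perform $\lfloor2N^5(m+1)/\theta^2\rfloor+1$ rounds. In each round, put $\mathcal A_s=\{v:z_{s,v}\ge\theta\}$ and $\bar w_e=w_e+1/N$. Define a vector $a$ by the first case that applies. Its unspecified coordinates are zero.

1. If $\sum_vz_{s,v}>2k$ for some $s$, put $1$ on the coordinates in that sum.
2. If $\sum_v\max_sz_{s,v}>2n$, put $1$ on one maximizing coordinate $z_{s,v}$ for each $v$.
3. If $\sum_{v\ne u}w_{uv}>2$ for some $u$, put $1$ on the coordinates in that sum.
4. If $h_{\bar w}(\mathcal A_s)>H$ for some $s$, compute $\alpha$ and $R$ for the set $\mathcal A_s$ and the weights $\bar w$. Put $\alpha_v$ on $z_{s,v}$ for $v\in\mathcal A_s$, and $-\theta R_e$ on $w_e$ for the pairs of $\mathcal A_s\cup\{0\}$.
5. Otherwise, *record* the supports and $\bar w$. Let $r_s$ be the least squares residual of $y_s$ on $\mathcal A_s$, and let $L=\sum_s\|r_s\|^2$. If $L=0$, end the loop. If not, put $-\langle\phi_v,r_s\rangle^2/L$ on $z_{s,v}$ for all $s$ and $v$.

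Replace $p$ by $p-\eta a$ and clip each coordinate to $[0,1]$.

After the loop, take the record with the smallest $L$. Return its supports, their union $\mathcal D$, and the graph that Theorem 1(b) builds from $\bar w/3$ restricted to $\mathcal D\cup\{0\}$. If $\mathcal D$ is empty, the graph is the root alone.

*Theorem 2:* SDA runs in time polynomial in $d$, $N$, $m$ and $1/\theta$. Its graph $G$ has degree at most three, and
$$|\mathcal D|\le n':=2n/\theta,\qquad|\mathcal A_s|\le k':=2k/\theta\quad\text{for all }s.$$
With probability at least $0.9$,
$$c_G(\mathcal A_s)\le b':=\frac{3000}{\theta}\Big(b\ln\Delta+k\ln\frac1\theta\Big)\quad\text{for all }s.$$
With $K=3k/\theta$, the error $\mathcal E=\frac1m\sum_sL_s(\mathcal A_s)$ satisfies the following bounds.

(a) If $\lambda_K>0$, then $(1-2\theta\Lambda_K/\lambda_K)\,\mathcal E\le\mathrm{OPT}$.

(b) For the supports $\mathcal A_s^*$ of any feasible solution, and any vectors $x_s^*$ supported on them,
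$$\sqrt{\mathcal E}\le\Big(\frac1m\sum_s\|y_s-\Phi x_s^*\|^2\Big)^{1/2}+\sqrt{2\theta\Lambda_K}\,\Big(\frac1m\sum_s\|x_s^*\|^2\Big)^{1/2}.$$

The proof uses the following lemma.

*Lemma 3:* For every feasible solution $(\mathcal D^*,G^*,(\mathcal A_s^*))$, some round reaches case 5 with
$$\sum_s\|\Phi_{\mathcal A_s^*}^Tr_s\|^2\le2\theta\Lambda_KL.\tag{7}$$

*Proof:* Suppose not. Then the loop never ends early, since $L=0$ implies (7). Let $z^*_{s,v}$ be the indicator of $v\in\mathcal A_s^*$. Let $w^*$ be the weights of $G^*$, extended by zero, and put $p^*=(z^*,w^*)$. We show that in every round
$$\langle a,p-p^*\rangle\ge\theta,\qquad\|a\|^2\le2N^4.\tag{8}$$

In cases 1, 2 and 3, the value $\langle a,p^*\rangle$ is at most $k$, $n$ and $1$, respectively, and $\langle a,p\rangle$ exceeds twice that bound. Also $\|a\|^2=N$. So (8) holds.

In case 4, we have $\theta|\mathcal A_s|\le2k$ because case 1 did not apply. Lemma 2(i) and (ii), together with $w\le\bar w$, give
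$$\langle a,p\rangle\ge\theta\sum_v\alpha_v-\theta|\mathcal A_s|\ge\theta h_{\bar w}(\mathcal A_s)-\theta|\mathcal A_s|\ln(e/\theta).\tag{9}$$
By the choice of $H$, the right side exceeds $2b\ln(2\Delta)+1$. Lemma 2(iii) gives $\langle a,p^*\rangle\le2b\ln(2\Delta)$. Moreover $R_e\le N$ and $\alpha_v\le\ln N$, and there are at most $N^2$ pairs. Hence $\|a\|^2\le2N^4$.

In case 5, write $g_{s,v}=\langle\phi_v,r_s\rangle$, which vanishes for $v\in\mathcal A_s$. For $v\notin\mathcal A_s$, the numbers $z_{s,v}/\theta$ lie in $[0,1]$ and sum to at most $2k/\theta$. So $\sum_v(z_{s,v}/\theta)g_{s,v}^2$ is at most the sum of the $\lceil2k/\theta\rceil\le K$ largest values of $g_{s,v}^2$. That sum is at most $\Lambda_K\|r_s\|^2$. Hence $\langle a,p\rangle\ge-\theta\Lambda_K$. Since (7) fails, $\langle a,p^*\rangle<-2\theta\Lambda_K$, and the difference is at least $\theta\Lambda_K\ge\theta$. Finally, $\|a\|^2\le N\sum_s\|r_s\|^4/L^2\le N$.

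Clipping does not increase the distance to $p^*$. By (8), every round therefore decreases $\|p-p^*\|^2$ by at least
$$2\eta\theta-2\eta^2N^4=\theta^2/(2N^4).$$
Initially $\|p-p^*\|^2\le mN+(N+1)/2\le(m+1)N$. The prescribed number of rounds would make this quantity negative, a contradiction. ∎

*Proof of Theorem 2:* Each round needs only determinants, linear systems and a minimum spanning tree, so the running time is polynomial. By Lemma 3, at least one record exists.

At a record, none of cases 1–4 applies. Hence $|\mathcal A_s|\le2k/\theta$ and $|\mathcal D|\le2n/\theta$, and $\bar w/3$ is positive and admissible. Using $1\le k\le b$ and $\Delta\ge3$,
$$|\mathcal A_s|+h_{\bar w/3}(\mathcal A_s)\le H+\frac{2k(1+\ln3)}\theta\le\frac{10}\theta\Big(b\ln\Delta+k\ln\frac1\theta\Big).$$
Theorem 1(b) now gives the bound on the costs.

The returned record has the smallest error. It therefore suffices to prove (a) and (b) for a record that satisfies (7). Let $x_s$ be its least squares coefficients, so that $r_s=y_s-\Phi x_s$.

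For (a), assume that the factor in parentheses is positive, since otherwise there is nothing to prove. Take an optimal solution, with coefficients $x_s^*$. The vector $\delta_s=x_s^*-x_s$ has at most $K$ nonzero entries, and $\Phi^Tr_s$ vanishes on $\mathcal A_s$. As in the spectral bounds of [10],
$$\begin{aligned}\|y_s-\Phi x_s^*\|^2&=\|r_s\|^2-2\langle\Phi^Tr_s,\delta_s\rangle+\|\Phi\delta_s\|^2\\&\ge\|r_s\|^2-2\|\Phi_{\mathcal A_s^*}^Tr_s\|\,\|\delta_s\|+\lambda_K\|\delta_s\|^2\\&\ge\|r_s\|^2-\|\Phi_{\mathcal A_s^*}^Tr_s\|^2/\lambda_K.\end{aligned}$$
Summing over $s$ and applying (7) proves (a).

For (b), assume $L>0$. Since $\langle r_s,y_s\rangle=\|r_s\|^2$,
$$L=\sum_s\langle r_s,y_s-\Phi x_s^*\rangle+\sum_s\langle\Phi^Tr_s,x_s^*\rangle .$$
Apply the Cauchy–Schwarz inequality to both sums, use (7) in the second, and divide by $\sqrt{mL}$. ∎

Two choices of $\theta$ give the results stated in the abstract.

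*Corollary 1:* Let $0<\varepsilon\le1$.

(a) Suppose that $\Lambda_K\le\kappa\lambda_K$ for $K=12\kappa k/\varepsilon$. With $\theta=\varepsilon/(4\kappa)$, SDA achieves
$$\mathcal E\le(1+\varepsilon)\,\mathrm{OPT},\qquad n'=\frac{8\kappa n}\varepsilon,\qquad k'=\frac{8\kappa k}\varepsilon,\qquad b'=O\Big(\frac{\kappa b}\varepsilon\ln\frac{\kappa\Delta}\varepsilon\Big).$$
The hypothesis holds with $\kappa=2$ if $|\langle\phi_u,\phi_v\rangle|\le\varepsilon/(72k)$ for all $u\ne v$.

(b) Suppose that $\Phi$ is a union of $J$ orthonormal bases. With $\theta=\varepsilon^2/(2J)$, the root mean square error of SDA exceeds that of any feasible representation by at most $\varepsilon\big(\frac1m\sum_s\|x_s^*\|^2\big)^{1/2}$.

*Proof:* For (a), use $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. Under the coherence bound, Gershgorin's theorem places the eigenvalues for $K=24k/\varepsilon$ in $[2/3,4/3]$. For (b), use $\Lambda_K\le\|\Phi\|^2=J$. ∎

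Part (b) restricts neither the coherence nor $k$. It applies, for example, to unions of cosine and wavelet bases that share columns. In part (a), the linear dependence of $k'$ on $\kappa$ agrees with the known bound for one unstructured signal [20]. For matching the optimum in that setting, the exponent of $\kappa$ cannot be lowered under a small-set expansion hypothesis [21].

## V. Trees, blocks and Markov random fields

**Trees, blocks and clusters:** Rooted tree sparsity in a bounded-degree tree is an instance of (1) with $b=k$.

Next, consider supports of size $k$ with at most $g$ connected components in a graph of degree $\Delta$. Add a balanced binary tree of blank vertices whose top is the root and whose leaves are the atoms. The degree grows by one, and each support costs $O(k+g\log(2n/g))$. Block sparsity is the case in which each block is a path. Overlapping groups are handled in the same way if each atom belongs to a bounded number of groups. SDA competes with all these models without being told which one applies.

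**Markov random fields:** The benchmark also contains the likely supports of a probabilistic model, with no bound on the strength of its interactions.

*Proposition 1:* Let $P$ be a strictly positive distribution on the subsets of $\mathcal D$. Suppose that $P$ is Markov with respect to a graph $\Gamma$ on $\mathcal D$ of degree at most $\Delta$, where $\Delta\ge3$. Then some arrangement $G$ of degree at most $\Delta+1$ satisfies
$$c_G(\mathcal A)\le4\ln\frac1{P(\mathcal A)}+(9+2\log_2\Delta)\,|\mathcal A|\quad\text{for all }\mathcal A\subseteq\mathcal D.$$

*Proof:* Below, $C$ denotes a nonempty connected set in $\Gamma$. Two sets *touch* if they intersect or are adjacent. Put $\zeta(C)=P(C)/P(\emptyset)$. By the Hammersley–Clifford theorem [22], $P(\mathcal A)$ equals $P(\emptyset)$ times the product of $\zeta(C)$ over the components $C$ of $\mathcal A$. Define
$$\psi(C)=\min\{1,\zeta(C)\}\,(16\Delta^2)^{-|C|},\qquad f_v=\max_{C:\,\min C=v}\psi(C)e^{-|C|},\qquad Z=\sum_vf_v.$$
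At most $(4\Delta)^i$ connected sets of size $i$ contain a given vertex $v$, so $\sum_{C\ni v}\psi(C)\le1/(\Delta+1)$. Therefore, for every set $\mathcal B$,
$$\sum_{C\text{ touching }\mathcal B}\psi(C)\le|\mathcal B|.\tag{10}$$

We first bound $Z$, by an argument that is standard for polymer models. For a family $\mathcal F$ of connected sets, let $\Xi(\mathcal F)$ be the sum of $\prod\psi(C)$ over its pairwise non-touching subfamilies. For $C\notin\mathcal F$, let $\mathcal F_C$ consist of the members that do not touch $C$. By (10), $\Xi(\mathcal F)\le e^{|C|}\,\Xi(\mathcal F_C)$. Thus
$$\Xi(\mathcal F\cup\{C\})=\Xi(\mathcal F)+\psi(C)\,\Xi(\mathcal F_C)\ge\Xi(\mathcal F)\exp\big(\tfrac12\psi(C)e^{-|C|}\big).$$

Now let $\mathcal F$ consist of all connected sets that do not touch $\mathcal A$. Adding distinct non-touching subfamilies to $\mathcal A$ gives distinct sets, and $\psi\le\zeta$. Hence $P(\mathcal A)\,\Xi(\mathcal F)\le1$. Building $\mathcal F$ one set at a time, and using (10) for the sets outside $\mathcal F$, gives
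$$Z\le\sum_C\psi(C)e^{-|C|}\le2\ln(1/P(\mathcal A))+|\mathcal A|.\tag{11}$$

Rank the atoms by decreasing $f_v$, so that $v$ has rank at most $Z/f_v$. Form $G$ from $\Gamma$ by adding a heap whose node $1$ is the root, and joining node $i$ to the atom of rank $i$. Reach each component of $\mathcal A$ through its least element. By Lemma 1,
$$c_G(\mathcal A)\le Z+\sum_C\Big(|C|+1+|C|\log_2(16e\Delta^2)+\log_2\frac1{\min\{1,\zeta(C)\}}\Big),$$
where the sum is over the components of $\mathcal A$.

Deleting the components with $\zeta(C)<1$ leaves a set of probability at most one. Hence $\prod_C\min\{1,\zeta(C)\}\ge P(\mathcal A)$. Combining this with (11) proves the claim. ∎

**The graph has to be learned:** One might hope to keep a standard graph and learn only where the atoms go. This can forfeit the whole benefit of structure. The counting argument below is an analogue, for supports, of a lower bound for pairs in [12].

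*Proposition 2:* Let $t\ge1$ be an integer, let $n$ be sufficiently large, and let $\log_2n\le k\le n^{1/8}$. Fix a rooted graph $G_0$ of degree at most three with at most $n^t$ vertices. There is a family of $k$-subsets of $n$ atoms with the following properties.

(i) In some arrangement of degree at most $32t+1$, every member costs at most $2k$.

(ii) Under every placement of the atoms in $G_0$, some member costs at least $(k\log_2n)/16$.

*Proof:* Draw $16t$ independent random permutations of the atoms. From each, take the first $\lfloor n/(2k)\rfloor$ consecutive blocks of length $k$. Joining each block by a path and adding a balanced binary tree gives (i).

Fix a placement, and let $\rho=\frac14\log_2n$. Reveal the entries in order. Call an entry *close* if it lies within distance $\rho$ of an earlier entry of its block. A ball of radius $\rho$ has at most $3n^{1/4}$ vertices. So, given the past, an entry is close with probability at most $6kn^{-3/4}\le n^{-1/2}$.

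Given the earlier blocks, a block therefore has at least $k/2$ close entries with probability at most $2^kn^{-k/4}\le n^{-k/5}$. There are at least $16tn/(3k)$ blocks, so this happens to all of them with probability at most $n^{-16tn/15}$.

There are at most $n^{tn}$ placements. Hence, for some choice of permutations, every placement leaves a block with more than $k/2$ atoms at pairwise distance above $\rho$. A walk around a tree containing these atoms has length at least $k\rho/2$, so the tree has at least $k\rho/4$ edges. ∎

Take $\Phi$ to be the identity, and take the signals to be the indicator vectors of these sets. Then $\mathrm{OPT}=0$ for $b=2k$ and $\Delta=32t+1$. For fixed $t$, SDA represents all the signals exactly at cost $O(k)$, whereas $G_0$ requires cost $\Omega(k\log n)$.

## VI. Arrangement for average sparsity

Cevher and Krause also proposed letting the signals share their budget, so that simple signals leave room for complex ones. Accordingly, fix $\bar b\ge1$ and add to (1) the constraint $\frac1m\sum_sc_G(\mathcal A_s)\le\bar b$.

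*Theorem 3:* A variant of SDA satisfies Theorem 2 with respect to these feasible solutions, in time that is polynomial also in $b$ and $\ln\Delta$. On the same event of probability at least $0.9$,
$$\frac1m\sum_sc_G(\mathcal A_s)=O\Big(\frac{\bar b}\theta\ln\frac\Delta\theta\Big).$$

*Proof:* Append to $p$ coordinates $\beta_s$, clipped to $[0,b]$. Append to $p^*$ the values $\beta_s^*=c_{G^*}(\mathcal A_s^*)$. Insert three cases, in this order, between cases 4 and 5.

- If $\sum_s\beta_s>m\bar b+1$, put $1$ on every $\beta_s$.
- If $\sum_vz_{s,v}>\beta_s+1$ for some $s$, put $1$ on these scores and $-1$ on $\beta_s$.
- If $\theta h_{\bar w}(\mathcal A_s)>2\beta_s\ln(2\Delta)+(\beta_s+1)\ln(e/\theta)+1$ for some $s$, use the vector of case 4 and put $-2\ln(2\Delta)$ on $\beta_s$.

Each new case has $\langle a,p-p^*\rangle\ge1$. For the first two, this follows from $\sum_s\beta_s^*\le m\bar b$ and $|\mathcal A_s^*|\le\beta_s^*$. In the third, $\theta|\mathcal A_s|\le\beta_s+1$, so the computation in (9) gives $\langle a,p\rangle>1$, while Lemma 2(iii) gives $\langle a,p^*\rangle\le0$.

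Now $\|a\|^2\le W:=2N^4+m+4\ln^2(2\Delta)$ and $\|p^*\|^2\le U:=(m+1)N+mb^2$. With step $\theta/W$ and $\lfloor WU/\theta^2\rfloor+1$ rounds, the proofs of Lemma 3 and Theorem 2 apply unchanged.

Every record has $\sum_s\beta_s\le m\bar b+1$ and
$$|\mathcal A_s|+h_{\bar w/3}(\mathcal A_s)=O\big((\beta_s+1)\,\theta^{-1}\ln(\Delta/\theta)\big).$$
Apply (4) and average over $s$. ∎

## VII. Unseen signals and compressive sensing

Suppose that the training signals are independent samples from an arbitrary distribution on the unit ball. For an arrangement $G$ and a signal $y$, let $\operatorname{err}_{G,k,b}(y)$ be the least squared error of $y$ over supports with $|\mathcal A|\le k$ and $c_G(\mathcal A)\le b$. Let $\mathrm{OPT}_\infty$ be the minimum of $\mathbb E\operatorname{err}_{G,k,b}(y)$ over arrangements with at most $n$ atoms and degree at most $\Delta$.

*Theorem 4:* Run SDA under the hypothesis and with the parameters of Corollary 1(a), and let $G$ be its output. There is an absolute constant $C$ for which the following hold, for all $\gamma,\delta\in(0,1)$.

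(a) If $m\ge Cn'^2\ln(2N)/\gamma^2$, then with probability at least $0.8$,
$$\mathbb E\operatorname{err}_{G,k',b'}(y)\le(1+\varepsilon)\,\mathrm{OPT}_\infty+\gamma .$$

(b) Fix $y$. Let $M$ be an independent standard Gaussian matrix with at least $C(b'+\ln(1/\delta))/\varepsilon^2$ rows. Let $\hat x$ minimize $\|My-M\Phi x\|$ over vectors whose support has size at most $k'$ and cost at most $b'$. With probability at least $1-\delta$,
$$\|y-\Phi\hat x\|^2\le(1+\varepsilon)\operatorname{err}_{G,k',b'}(y).$$

*Proof:* (a) The output graph is determined by $\mathcal D$ and $|\mathcal D|+1$ rankings. It therefore belongs to a fixed class of $\exp(O(n'^2\ln(2N)))$ graphs. All errors lie in $[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the empirical and expected errors differ by at most $\gamma/3$ for every graph in the class, and also for one fixed optimal arrangement with budgets $k$ and $b$.

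On this event and the event of Theorem 2,
$$\mathbb E\operatorname{err}_{G,k',b'}(y)\le\mathcal E+\gamma/3\le(1+\varepsilon)(\mathrm{OPT}_\infty+\gamma/3)+\gamma/3,$$
which proves (a).

(b) This is the usual union bound of model-based sensing [2]. Since $G$ has degree at most three, there are $e^{O(b')}$ eligible supports. Each of them, together with $y$, spans a subspace of dimension at most $b'+1$.

The singular values of an $r\times j$ standard Gaussian matrix, for $r\ge j$, lie within $\sqrt j+t$ of $\sqrt r$ except with probability $2e^{-t^2/2}$ [23]. Thus, with probability at least $1-\delta$, a rescaling of $M$ preserves squared norms on all these subspaces within a factor $1\pm\varepsilon/3$. The claim follows because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

For fixed $\varepsilon$, $\kappa$, $\Delta$ and $\delta$, the learned model thus needs $O(b)$ measurements. This is the order that the same argument gives when the best arrangement is known in advance. The decoder in (b) is an exhaustive search; efficient decoders for a known graph, with constant-factor error, are studied in [4].

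## VIII. Conclusions

For well-conditioned candidates, a dictionary and a bounded-degree sparsity graph can be learned together in polynomial time. The reconstruction error is nearly optimal, and each budget grows by a factor that does not depend on the dictionary size, the sparsity or the number of signals. For unions of a bounded number of orthonormal bases, the same holds with an additive error. Spanning tree determinants make this possible: they are log-concave in the weights, their cost can be shared among atoms, and one random graph realizes them for all supports at once.

The result is asymptotic. Its constants and its running time are large, and we report no experiments. The output graph may have quadratically many blank vertices, and it need not resemble the optimal graph. In particular, we do not approximate the best placement of the atoms *within* a prescribed graph, such as a given binary tree. We leave that problem open, along with the question of whether $O(n)$ blank vertices suffice when the optimal graph has $O(n)$ vertices.
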